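\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{The Distributed Gradient-Regularized Newton Method:\\
A Short Proof of Its Global Iteration Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hu, Xie, Yuan, and
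Zhang that their decentralized Newton method \textsc{DisGrem} reaches
$\|\nabla f(\bar x_k)\|\le\varepsilon$ within $\cO(\varepsilon^{-1})$
iterations and $\cO((1-\rho)^{-1}\varepsilon^{-1}\log(1/\varepsilon))$
communication rounds. Each agent's step, taken from the network average,
decreases the objective by a constant times the squared gradient norm, up to
an additive tracking error. Convexity passes this decrease to the averaged
step, and one telescoping sum finishes the proof. The steps are never compared
with each other or with a centralized step. The argument covers schedule
exponents $p\ge2$, where the original requires $p\ge3$. Two supplements, not
used in the main proof, show that for $p\ge3$ the bounded-iterates hypothesis
holds automatically and that $\cO(\varepsilon^{-1/2})$ iterations suffice.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns $N$ agents that cooperate to solve the convex problem
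\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x):=\avg f_i(x).
\end{equation}
Agent $i$ can evaluate only $f_i$ and can send messages only along the edges
of a connected graph.

On a single machine, Newton's method converges globally if the Hessian is
shifted by a suitable multiple of $\sqrt{\|\nabla f(x)\|}\,I$
\cite{mishchenko,dn}. Hu, Xie, Yuan, and Zhang \cite{hxyz} introduced a
decentralized version, \textsc{DisGrem}, in which every agent takes such a step
using its own estimates of the gradient and Hessian of $f$. Their main result
\cite[Theorem~5.20]{hxyz} says that, with logarithmically many gossip rounds
per iteration and a bounded trajectory, the gradient norm at the average
iterate falls to $\varepsilon$ within $\cO(\varepsilon^{-1})$ iterations.

Their proof uses about thirty lemmas and propositions, and its length has two
sources. First, it shows that the averaged step is close, in relative terms,
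to a centralized reference step. This means perturbing the inverses of
matrices that may become singular as the gradient vanishes. Second, it bounds
the progress of an iteration through the gradient at the \emph{next} iterate,
and then treats separately the iterations at which the gradient drops sharply.
We show that the theorem needs neither argument.

The contributions are the following.
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Descent without a reference step.}
Taylor's formula for each agent, followed by Jensen's inequality, gives a
descent inequality that holds at every iteration, however large the tracking
errors are (Proposition~\ref{prop:descent}).
\item \textbf{The complexity theorem from one telescoping sum.}
An \emph{upper} bound on the local matrices turns this inequality into the
recursion of gradient descent. That recursion already gives the full theorem
of \cite{hxyz}, with a smaller burn-in order (Theorem~\ref{thm:main}).
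\item \textbf{Two supplements.}
The same inequality proves the boundedness of the trajectory, which
\cite{hxyz} assumes (Proposition~\ref{prop:bounded}), and yields the better
bound $\cO(\varepsilon^{-1/2})$ (Theorem~\ref{thm:fast}).
\end{itemize}

Earlier work is discussed in Section~\ref{sec:related}. The setting and the
method are recalled in Sections~\ref{sec:prelim} and~\ref{sec:alg}, and the
results are in Section~\ref{sec:theory}. Appendices~\ref{app:dispersion}
and~\ref{app:proofs} complete the proof of the main theorem;
Appendix~\ref{app:supp} proves the supplements.

\section{Related work}\label{sec:related}

\noindent\textbf{First-order methods.}
Telescoping the reciprocal of the optimality gap is the textbook analysis of
gradient descent \cite[Section~2.1.5]{nesterovbook}. The $\cO(1/k)$ bound on
the smallest gradient norm is usually derived from it by a second summation
\cite{nesterovsmall}. We merge the two stages by adding a multiple of
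$\varepsilon$ to the gap. The conservation of tracker averages is standard in
gradient tracking; see, for example, \cite{diging}.

\smallskip
\noindent\textbf{Second-order decentralized methods.}
The algorithm and the theorem are due to Hu et al.\ \cite{hxyz}, whose proof is
the only earlier one we know. Lemmas~\ref{lem:avg} and~\ref{lem:track} and the
step-length bound in Lemma~\ref{lem:step} condense estimates from that paper,
and we prove them again in full. Daneshmand et al.\ \cite{daneshmand} and
Agafonov et al.\ \cite{agafonov} study decentralized methods with cubic
regularization. The latter work is the closest to ours in technique. It applies
an inexact Taylor bound at each node, averages by Jensen's inequality, and uses
near-monotonicity to stay in an enlarged level set
\cite[Lemma~1 and (21)--(23)]{agafonov}. These devices are therefore not new.
The local models there contain extra regularization chosen to dominate the
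consensus errors, and the consensus accuracy is set from $\varepsilon$.
\textsc{DisGrem} has neither feature, so those results do not cover it.

\smallskip
\noindent\textbf{Regularized Newton methods.}
The $\cO(k^{-2})$ rate of cubic regularization \cite{np} was obtained with
gradient regularization by Mishchenko \cite{mishchenko}, whose division of the
iterations into two classes is followed in \cite{hxyz}, and by Doikov and
Nesterov \cite{dn}, who also prove this rate for the gradient norm. Our
supplementary Theorem~\ref{thm:fast} carries over to the network the progress
inequality and the telescoping of gradient ratios used in \cite{dn,dmn}.
Bergou et al.\ \cite{bergou} recently proved an $\cO(k^{-2})$ objective rate
with compressed Hessians, also by telescoping an augmented gap. Their method
uses a server, exact gradients, and a different regularization rule.

\section{Preliminaries and assumptions}\label{sec:prelim}

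\subsection{Network model and notation}

Vectors carry the Euclidean norm $\|\cdot\|$. The spectral and Frobenius norms
are written $\|\cdot\|_2$ and $\|\cdot\|_F$. A \emph{stack} $Z=(z_1,\dots,z_N)$
lists one vector or one matrix per agent. Its mean, norm, and dispersion are
\[
\bar z:=\avg z_i,\qquad
\|Z\|:=\Bigl(\sum_{i=1}^N\|z_i\|^2\Bigr)^{1/2},\qquad
D(Z):=\Bigl(\sum_{i=1}^N\|z_i-\bar z\|^2\Bigr)^{1/2},
\]
where matrix entries of a stack are measured in the Frobenius norm. The
dispersion is a seminorm, it vanishes on constant stacks, and $D(Z)\le\|Z\|$.

One gossip round replaces $Z$ by $WZ:=(\sum_jW_{ij}z_j)_i$, where the
$N\times N$ matrix $W$ is doubly stochastic and its off-diagonal entries are
supported on the edges of the graph. Put $J:=\frac1N\mathbf1\mathbf1^\top$ and
$\rho:=\|W-J\|_2$. Gossip preserves the mean. Since $D(Z)=\|(I-J)Z\|$ and
$(I-J)W^t=(W-J)^t(I-J)$, it also satisfies
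\begin{equation}\label{eq:contract}
D(W^tZ)\le\rho^tD(Z).
\end{equation}

\subsection{Assumptions}

The standing hypotheses are those of \cite[Assumption~3.1]{hxyz}.

\begin{assumption}\label{ass:problem}\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The functions $f_i$ are convex and $C^2$, the maps $\nabla f_i$ are
$L_1$-Lipschitz, and the maps $\nabla^2f_i$ are $L_2$-Lipschitz in the spectral
norm.
\item The doubly stochastic matrix $W$ is symmetric with positive diagonal,
and $\rho<1$.
\item The sublevel sets of $f$ are bounded.
\end{enumerate}
\end{assumption}

Fix a minimizer $x_\star$ of $f$. The only results we quote are the Taylor
bounds for a function with $L_2$-Lipschitz Hessian \cite[Lemma~1]{np}: for all
$x,s\in\R^d$,
\begin{gather}
f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\tfrac12s^\top\nabla^2f(x)s
+\tfrac{L_2}6\|s\|^3,\label{eq:taylor}\\
\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le\tfrac{L_2}2\|s\|^2.
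\label{eq:taylorgrad}
\end{gather}
The second is needed only for Theorem~\ref{thm:fast}.

\section{The \textsc{DisGrem} algorithm}\label{sec:alg}

We restate \cite[Algorithm~1]{hxyz} in terms of the stacks $X_k=(x_{i,k})_i$ of
iterates, $G_k=(g_{i,k})_i$ of gradient trackers, and $\cH_k=(H_{i,k})_i$ of
symmetric Hessian trackers. Write $\nabla F(X):=(\nabla f_i(x_i))_i$ and
$\nabla^2F(X):=(\nabla^2f_i(x_i))_i$. Given $M>0$ and any $X_0$, set
$G_0=\nabla F(X_0)$ and $\cH_0=\nabla^2F(X_0)$. Iteration $k\ge0$ has four
stages.
\begin{enumerate}[label=\textbf{(\Alph*)},itemsep=2pt]
\item \textbf{Pre-mixing.}
$\tilde X_k=W^{\tau_k}X_k$, \ $\tilde G_k=W^{\tau_k}G_k$, \
$\tilde\cH_k=W^{\tau_k}\cH_k$.
\item \textbf{Local Newton step.} Agent $i$ forms
\begin{gather*}
\lambda_{i,k}=\sqrt{M\|\tilde g_{i,k}\|},\qquad
\delta_{i,k}=\max\{0,-\lambda_{\min}(\tilde H_{i,k})\},\\
A_{i,k}=\tilde H_{i,k}+(\lambda_{i,k}+\delta_{i,k})I,
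\end{gather*}
and solves $A_{i,k}s_{i,k}=-\tilde g_{i,k}$, taking $s_{i,k}=0$ if
$\tilde g_{i,k}=0$. Let $S_k=(s_{i,k})_i$.
\item \textbf{Post-mixing.} $X_{k+1}=W^{t_k}(\tilde X_k+S_k)$.
\item \textbf{Tracker updates.}
\begin{align*}
G_{k+1}&=W^{t_k}\bigl(\tilde G_k+\nabla F(X_{k+1})-\nabla F(X_k)\bigr),\\
\cH_{k+1}&=W^{t_k}\bigl(\tilde\cH_k+\nabla^2F(X_{k+1})-\nabla^2F(X_k)\bigr).
\end{align*}
\end{enumerate}
The iteration costs $\tau_k+2t_k$ communication rounds. For parameters $p\ge1$
and $c_{\rm mix}\ge0$, the depths are
\begin{equation}\label{eq:schedule}
\tau_k=t_k=\Bigl\lceil\frac{p\log(k+2)+c_{\rm mix}}{-\log\rho}\Bigr\rceil,
\qquad\text{so that}\qquad
\rho^{\tau_k}=\rho^{t_k}\le(k+2)^{-p}\le\tfrac12.
\end{equation}
If $\rho=0$, both depths are taken to be $1$.

\section{Convergence analysis}\label{sec:theory}

From now on Assumption~\ref{ass:problem} holds, $M\ge L_2$, and the schedule is
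\eqref{eq:schedule}. We study
\[
\Phi_k:=f(\bar x_k)-f(x_\star),\qquad
\gamma_k:=\|\nabla f(\bar x_k)\|,\qquad
K(\varepsilon):=\inf\{k\ge0:\gamma_k\le\varepsilon\}.
\]
The main theorem has two ingredients: the tracking error is $\cO(k^{-p})$
(Lemma~\ref{lem:track}), and $\Phi_k$ decreases up to that error
(Proposition~\ref{prop:descent}).

\subsection{Bounded trajectory and constants}

The theorem of \cite{hxyz} has one more hypothesis, which we impose only where
it is named.

\begin{assumption}[Bounded iterates]\label{ass:bounded}
There is $R\ge1$ with $\|x_{i,k}-x_\star\|\le R$ for all $i$ and $k$.
\end{assumption}

The convex combinations $\bar x_k$ and $\tilde x_{i,k}$ then lie in the same
ball, so this is equivalent to \cite[Assumption~5.1]{hxyz}. By convexity of
$f$, it implies
\begin{equation}\label{eq:gap}
\Phi_k\le\langle\nabla f(\bar x_k),\bar x_k-x_\star\rangle\le R\gamma_k.
\end{equation}
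By the \emph{data} we mean $N,d,f_1,\dots,f_N,L_1,L_2,x_\star,X_0,M$, and $p$.
The matrix $W$ is not part of the data. We write $a\lesssim b$ if $a\le Cb$
with $C$ depending only on the data.

\subsection{Averaging identities and local solves}

\begin{lemma}\label{lem:avg}
For every $k$ we have $\bar x_{k+1}=\bar x_k+\bar s_k$, and the stacks
$\tilde G_k$ and $\tilde\cH_k$ have the same means as $\nabla F(X_k)$ and
$\nabla^2F(X_k)$, respectively.
\end{lemma}
\begin{proof}
Take means in (A), (C), and (D). The increments in (D) telescope.
\end{proof}

The progress made by agent $i$ will be measured by
$q_{i,k}:=s_{i,k}^\top A_{i,k}s_{i,k}$.

\begin{lemma}\label{lem:step}
For all $i$ and $k$,
\[
M\|s_{i,k}\|\le\lambda_{i,k},\qquad
\|\tilde g_{i,k}\|^2\le\|A_{i,k}\|_2\,q_{i,k}.
\]
\end{lemma}
\begin{proof}
Drop the indices. Both claims are trivial if $\tilde g=0$. Otherwise
$A\succeq\lambda I\succ0$, so $\lambda\|s\|\le\|As\|=\|\tilde g\|=\lambda^2/M$
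and $\|\tilde g\|^2=s^\top A^2s\le\|A\|_2\,s^\top As$.
\end{proof}

\subsection{Tracked versus true derivatives}

The network enters the descent analysis through a single number, the tracking
error
\[
e_k:=\max_i\max\bigl\{\|\tilde g_{i,k}-\nabla f(\bar x_k)\|,\
\|\tilde H_{i,k}-\nabla^2f(\bar x_k)\|_2\bigr\}.
\]

\begin{lemma}\label{lem:track}
There is $C_1>0$, depending only on the data, with the following property. If
$k\ge0$, $R\ge1$, and $\|x_{i,j}-x_\star\|\le R$ for all $i$ and all $j\le k$,
then
\[
\max_i\|\tilde g_{i,k}\|\le C_1R,\qquad D(X_k)+e_k\le C_1R\,(k+1)^{-p}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:dispersion}.

\subsection{Descent and global rates}

The next two statements are proved in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:descent}
For every $k\ge0$,
\begin{equation}\label{eq:descent}
\Phi_k-\Phi_{k+1}\ge
\avg\Bigl[\tfrac12q_{i,k}-e_k\bigl(\|s_{i,k}\|+\|s_{i,k}\|^2\bigr)\Bigr].
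\end{equation}
\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:problem} and~\ref{ass:bounded} hold, and run
\textsc{DisGrem} with $M\ge L_2$ and the schedule \eqref{eq:schedule}. There
are constants $C_0,C_K$, depending only on the data and $R$, such that the
following holds for every $0<\varepsilon\le1$. With
$K_0(\varepsilon):=\lceil C_0\varepsilon^{-2/p}\rceil$, some index $k$ between
$K_0(\varepsilon)$ and $K_0(\varepsilon)+C_K\varepsilon^{-1}$ satisfies
$\|\nabla f(\bar x_k)\|\le\varepsilon$. Hence
\[
K(\varepsilon)\le K_0(\varepsilon)+C_K\varepsilon^{-1}.
\]
If $p\ge2$, and in particular if $p\ge3$, then
\[
K(\varepsilon)=\cO(\varepsilon^{-1}),\qquad
\sum_{k<K(\varepsilon)}(\tau_k+2t_k)
=\cO\bigl((1-\rho)^{-1}\varepsilon^{-1}\log(2/\varepsilon)\bigr),
\]
with implied constants depending only on the data, $R$, and $c_{\rm mix}$.
\end{theorem}

\begin{remark}
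This contains \cite[Theorem~5.20]{hxyz}; we write $\log(2/\varepsilon)$ only so
that the bound is meaningful near $\varepsilon=1$. The burn-in order
$\varepsilon^{-2/p}$ improves on the order $\varepsilon^{-2/(p-1)}$ obtained
there. For given $R$ the constants do not depend on $W$, so the displayed
dependence on $\rho$ is uniform as $\rho\to1$.
\end{remark}

\subsection{Automatic boundedness and a faster rate}

The results of this subsection play no role in Theorem~\ref{thm:main}. They
are proved in Appendix~\ref{app:supp}. The first removes its hypothesis on the
trajectory.

\begin{proposition}\label{prop:bounded}
If $p\ge3$, then Assumption~\ref{ass:bounded} holds with a radius $R$ that
depends only on the data.
\end{proposition}

The proof in \cite{hxyz} passes through an inverse-square bound on the
optimality gap, valid between the burn-in and the hitting time. The proof of
Theorem~\ref{thm:main} does without it. The second supplement recovers such a
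bound for all $k$ and improves the gradient complexity.

\begin{theorem}\label{thm:fast}
Let Assumption~\ref{ass:problem} hold, $M\ge L_2$, and $p\ge3$. Then
$K(\varepsilon)\lesssim\varepsilon^{-1/2}$ for $0<\varepsilon\le1$, and
$\Phi_k\lesssim(k+1)^{-2}$ for all $k\ge0$.
\end{theorem}

\section{Conclusion and future directions}

The global complexity theorem for \textsc{DisGrem} follows from a tracking
estimate, a descent inequality for each agent, and the recursion of gradient
descent. The reference step, the resolvent estimate, the dispersion of the
regularizers, the relative residual conditions, and the division of the
iterations into two classes can all be omitted. We have not revisited the
separate local superlinear theorem of \cite{hxyz}. Since
Proposition~\ref{prop:descent} holds for tracking errors of any size, it may
also be useful for the compressed variants proposed in that paper.

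\appendix

\section{Dispersion under logarithmic mixing}\label{app:dispersion}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
We bound the dispersion of the trackers first and that of the iterates second.

\step{Step 1: the trackers.}
Let $(Z_j,V_j)$ stand for either $(G_j,\nabla F(X_j))$ or
$(\cH_j,\nabla^2F(X_j))$. For $j\le k$,
\[
\|\nabla f_i(x_{i,j})\|\le\|\nabla f_i(x_\star)\|+L_1R,\qquad
\|\nabla^2f_i(x_{i,j})\|_F\le\sqrt d\,L_1,
\]
so there is $b\lesssim R$ with $\|V_j\|\le b$ in both cases. We have $Z_0=V_0$.
By (A), (D), \eqref{eq:contract}, and \eqref{eq:schedule}, we also have
$D(Z_{j+1})\le\frac12(D(Z_j)+2b)$ for $j<k$. Induction gives $D(Z_j)\le2b$ for
$j\le k$. The mean of $\tilde Z_j$ is $\bar v_j$ by Lemma~\ref{lem:avg}, so
\begin{equation}\label{eq:tracker}
\|\tilde z_{i,j}-\bar v_j\|\le D(\tilde Z_j)\le2b\,(j+2)^{-p}
\qquad(j\le k).
\end{equation}
In particular $\|\tilde g_{i,j}\|\le2b\lesssim R$, and Lemma~\ref{lem:step}
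gives $\|s_{i,j}\|\le\sqrt{2b/M}\lesssim R$.

\step{Step 2: the iterates.}
We have $D(X_j)\le\sqrt N\,R$ for $j\le k$. If $k\ge1$, then (A) and (C) give
\[
D(X_k)\le(k+1)^{-p}\bigl(D(X_{k-1})+\|S_{k-1}\|\bigr)\lesssim R\,(k+1)^{-p},
\]
and the final bound holds for $k=0$ as well. By Lipschitz continuity,
$\bar v_k$ is within $L_1D(X_k)$ of $\nabla f(\bar x_k)$ in the gradient case,
and within $L_2D(X_k)$ of $\nabla^2f(\bar x_k)$, in spectral norm, in the
Hessian case. Adding \eqref{eq:tracker} and using
$\|\cdot\|_2\le\|\cdot\|_F$ yields $e_k\lesssim R\,(k+1)^{-p}$.
\end{proof}

\section{Proofs of the descent inequality and the main theorem}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Fix an agent and drop the indices $i,k$ from its variables. By
\eqref{eq:taylor}, $L_2\le M$, and the definition of $e_k$,
\[
f(\bar x_k+s)-f(\bar x_k)\le
\langle\tilde g,s\rangle+\tfrac12s^\top\tilde Hs+\tfrac M6\|s\|^3
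+e_k\bigl(\|s\|+\|s\|^2\bigr).
\]
Stage (B) gives $\langle\tilde g,s\rangle=-q$ and
$s^\top\tilde Hs\le q-\lambda\|s\|^2$, and Lemma~\ref{lem:step} gives
$M\|s\|^3\le\lambda\|s\|^2$. The first three terms on the right therefore sum
to at most $-q/2$. Now average over the agents: by Lemma~\ref{lem:avg} and
convexity, $f(\bar x_{k+1})\le\avg f(\bar x_k+s_{i,k})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $E:=C_1R$. By Lemma~\ref{lem:track}, $\|\tilde g_{i,k}\|\le E$ and
$e_k\le E(k+1)^{-p}$ for all $i,k$.

\step{Step 1: the recursion of gradient descent.}
Lemma~\ref{lem:step} and the bound
$\delta_{i,k}\le\|\tilde H_{i,k}\|_2\le L_1+E$ give
\[
\|s_{i,k}\|\le\sigma:=\sqrt{E/M},\qquad
\|A_{i,k}\|_2\le\Lambda:=2(L_1+E)+\sqrt{ME}.
\]
By Lemma~\ref{lem:step} again,
$\gamma_k^2\le2\|\tilde g_{i,k}\|^2+2e_k^2\le2\Lambda q_{i,k}+2e_k^2$ for every
$i$. Substituting in \eqref{eq:descent}, we obtain for all $k\ge0$
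\begin{equation}\label{eq:gd}
\Phi_{k+1}\le\Phi_k-\frac{\gamma_k^2}{4\Lambda}+\frac B{(k+1)^p},
\qquad B:=E\Bigl(\sigma+\sigma^2+\frac E{2\Lambda}\Bigr).
\end{equation}

\step{Step 2: counting iterations.}
Let $K_0:=\lceil(8\Lambda B/\varepsilon^2)^{1/p}\rceil$ and
$u_k:=\Phi_k+R\varepsilon\ge R\varepsilon$. Suppose that $k\ge K_0$ and
$\gamma_k>\varepsilon$. Then the last term of \eqref{eq:gd} is at most
$\gamma_k^2/(8\Lambda)$, so $u_k-u_{k+1}\ge\gamma_k^2/(8\Lambda)$. Also
$u_{k+1}\le u_k\le2R\gamma_k$ by \eqref{eq:gap}. Hence
\[
\frac1{u_{k+1}}-\frac1{u_k}=\frac{u_k-u_{k+1}}{u_ku_{k+1}}
\ge\frac1{32\Lambda R^2}.
\]
Since $1/u_k$ always lies in $(0,1/(R\varepsilon)]$, this can happen for at
most $32\Lambda R/\varepsilon$ consecutive indices. The first claim follows
with $C_0=(8\Lambda B)^{1/p}$ and $C_K=32\Lambda R$.

\step{Step 3: counting rounds.}
If $p\ge2$, then $K_0=\cO(\varepsilon^{-1})$, and so
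$K:=K(\varepsilon)=\cO(\varepsilon^{-1})$. As $-\log\rho\ge1-\rho$,
\[
\sum_{k<K}(\tau_k+2t_k)
\le3K\Bigl(1+\frac{p\log(K+1)+c_{\rm mix}}{1-\rho}\Bigr)
=\cO\Bigl(\frac{\log(2/\varepsilon)}{(1-\rho)\,\varepsilon}\Bigr).\qedhere
\]
\end{proof}

\section{Proofs of the supplementary results}\label{app:supp}

Both proofs insert into \eqref{eq:descent} a different lower bound on
$q_{i,k}$. From $A_{i,k}\succeq\lambda_{i,k}I$ and Lemma~\ref{lem:step},
\begin{equation}\label{eq:qlower}
q_{i,k}\ge\lambda_{i,k}\|s_{i,k}\|^2\ge M\|s_{i,k}\|^3.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Let $R_k:=\max\{1,\ \max_i\max_{j\le k}\|x_{i,j}-x_\star\|\}$.

\step{Step 1: a crude growth bound.}
Lemmas~\ref{lem:step} and~\ref{lem:track} give $\|s_{i,k}\|\le c\sqrt{R_k}$
with $c:=\sqrt{C_1/M}$. Gossip forms convex combinations, so
\[
R_{k+1}\le R_k+c\sqrt{R_k}\le\bigl(\sqrt{R_k}+c/2\bigr)^2.
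\]
Thus $R_k\lesssim(k+1)^2$. Since $p\ge3$, Lemma~\ref{lem:track} with $R=R_k$
yields $D(X_k)+e_k\lesssim(k+1)^{-1}$.

\step{Step 2: the errors are summable.}
For $e,r\ge0$,
\[
er\le\tfrac M4r^3+2M^{-1/2}e^{3/2},\qquad
er^2\le\tfrac M4r^3+16M^{-2}e^3.
\]
To check the first inequality, distinguish whether $r^2\ge4e/M$; for the
second, whether $r\ge4e/M$. Together with \eqref{eq:descent} and
\eqref{eq:qlower}, they give
\[
\Phi_{k+1}-\Phi_k\le2M^{-1/2}e_k^{3/2}+16M^{-2}e_k^3\lesssim(k+1)^{-3/2}.
\]
Summing shows that all $\bar x_k$ lie in a sublevel set of $f$ determined by
the data. This set is bounded, and
$\|x_{i,k}-\bar x_k\|\le D(X_k)\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Take $R$ from Proposition~\ref{prop:bounded}, and keep $E,\sigma,B,u_k$ from
the proof of Theorem~\ref{thm:main}. Put $\eta_k:=(1+2\sigma)e_k$. There is
$K_1\lesssim\varepsilon^{-1/p}$ such that $\eta_k\le\varepsilon/12$ for
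$k\ge K_1$. In Steps 1 and 2, fix $k\ge K_1$ with
$\gamma_k,\gamma_{k+1}>\varepsilon$, and write
$a_i:=\lambda_{i,k}\|s_{i,k}\|$.

\step{Step 1: the next gradient.}
Since $\nabla^2f(\bar x_k)\succeq0$, we have $\delta_{i,k}\le e_k$. The identity
$\tilde g_{i,k}+\tilde H_{i,k}s_{i,k}=-(\lambda_{i,k}+\delta_{i,k})s_{i,k}$
and Lemma~\ref{lem:step} then give
\[
\|\nabla f(\bar x_k)+\nabla^2f(\bar x_k)s_{i,k}\|+\tfrac M2\|s_{i,k}\|^2
\le(a_i+\eta_k)+\tfrac12a_i.
\]
The left side is a convex function of $s_{i,k}$, and by \eqref{eq:taylorgrad}
its value at $\bar s_k$ is at least $\gamma_{k+1}$. Hence
$\gamma_{k+1}\le\frac32\bar a+\eta_k$. As $\eta_k\le\gamma_{k+1}/12$, we get
$\bar a\ge\gamma_{k+1}/2$.

\step{Step 2: progress.}
Let $\ell:=\sqrt{M\gamma_k}$. Since $e_k\le\gamma_k/12$, we have
$\ell/2\le\lambda_{i,k}\le2\ell$. By \eqref{eq:qlower}, the $i$th summand of
\eqref{eq:descent} is at least
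\[
\frac{a_i^2/2-\eta_ka_i}{\lambda_{i,k}}
\ge\frac{a_i^2/4-\eta_k^2}{\lambda_{i,k}}
\ge\frac{a_i^2}{8\ell}-\frac{2\eta_k^2}{\ell}.
\]
The mean of the $a_i^2$ is at least $\bar a^2\ge\gamma_{k+1}^2/4$, so
\[
u_k-u_{k+1}\ge\Bigl(\frac1{32}-\frac1{72}\Bigr)\frac{\gamma_{k+1}^2}{\ell}
\ge\frac{\gamma_{k+1}^2}{64\sqrt{M\gamma_k}}.
\]
Set $\kappa:=(128\sqrt M\,(2R)^{3/2})^{-1}$. Convexity of $u\mapsto u^{-1/2}$,
the bound $u_k\le2R\gamma_k$, and $t^2\ge1+2\log t$ now give
\begin{equation}\label{eq:fast}
u_{k+1}^{-1/2}-u_k^{-1/2}\ge\frac{u_k-u_{k+1}}{2u_k^{3/2}}
\ge\kappa\Bigl(\frac{\gamma_{k+1}}{\gamma_k}\Bigr)^2
\ge\kappa\Bigl(1+2\log\frac{\gamma_{k+1}}{\gamma_k}\Bigr).
\end{equation}

\step{Step 3: the gradient rate.}
Suppose that $m\ge K_1$ and $\gamma_k>\varepsilon$ for all $m\le k\le2m$. Sum
\eqref{eq:fast} over $m\le k<2m$. Using $u_{2m}\ge R\varepsilon$ and
$\gamma_m\le L_1R$, we find
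\[
m\le\kappa^{-1}(R\varepsilon)^{-1/2}+2\log(L_1R/\varepsilon)
\lesssim\varepsilon^{-1/2}.
\]
Also $K_1\lesssim\varepsilon^{-1/2}$. So there is $C_2\ge1$, depending only on
the data, such that for every integer $m\ge C_2\varepsilon^{-1/2}$ some
$j\in[m,2m]$ has $\gamma_j\le\varepsilon$. In particular
$K(\varepsilon)\lesssim\varepsilon^{-1/2}$.

\step{Step 4: the objective rate.}
Given $k$, let $m:=\lfloor k/2\rfloor$. If $m<C_2$, the bound
$\Phi_k\le L_1R^2$ suffices. Otherwise Step~3 with $\varepsilon=(C_2/m)^2$ and
\eqref{eq:gap} provide $j\in[m,k]$ with $\Phi_j\le RC_2^2/m^2$. Summing
\eqref{eq:gd} from $j$ to $k-1$ gives
\[
\Phi_k\le\frac{RC_2^2}{m^2}+B\sum_{n\ge m}(n+1)^{-3}\lesssim(k+1)^{-2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{agafonov}
A.~Agafonov, A.~Novitskii, A.~Rogozin, Y.~Sokolov, D.~Kamzolov, A.~Dyakonov,
M.~Tak\'a\v{c}, and A.~Gasnikov.
Decentralized inexact cubic Newton method with consensus procedure.
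arXiv:2605.21169, 2026.

\bibitem{bergou}
E.~H. Bergou, I.~Kissami, A.~Takeda, and P.~Richt\'arik.
Regularized Newton method with compressed Hessians and a global $O(k^{-2})$
convergence rate. arXiv:2612.38597, 2026.

\bibitem{daneshmand}
A.~Daneshmand, G.~Scutari, P.~Dvurechensky, and A.~Gasnikov.
Newton method over networks is fast up to the statistical precision.
In Proceedings of ICML, PMLR 139:2398--2409, 2021.

\bibitem{dmn}
N.~Doikov, K.~Mishchenko, and Y.~Nesterov.
Super-universal regularized Newton method. arXiv:2208.05888, 2022.

\bibitem{dn}
N.~Doikov and Y.~Nesterov.
Gradient regularization of Newton method with Bregman distances.
Mathematical Programming, 204:1--25, 2024.

\bibitem{hxyz}
W.~Hu, P.~Xie, Y.-X.~Yuan, and L.~Zhang.
Distributed gradient-regularized Newton method: scheduled consensus and
$\cO(\varepsilon^{-1})$ global iteration complexity. arXiv:2605.19396, 2026.

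\bibitem{mishchenko}
K.~Mishchenko.
Regularized Newton method with global $O(1/k^2)$ convergence.
SIAM Journal on Optimization, 33(3):1440--1462, 2023.

\bibitem{diging}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi.
Achieving geometric convergence for distributed optimization over time-varying
graphs. SIAM Journal on Optimization, 27(4):2597--2633, 2017.

\bibitem{nesterovbook}
Y.~Nesterov.
Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, 2004.

\bibitem{nesterovsmall}
Y.~Nesterov.
How to make the gradients small. Optima, 88:10--11, 2012.

\bibitem{np}
Y.~Nesterov and B.~T. Polyak.
Cubic regularization of Newton method and its global performance.
Mathematical Programming, 108:177--205, 2006.

\end{thebibliography}
\end{document}
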